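\documentclass[11pt,a4paper]{article}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\setlist{nosep,leftmargin=*}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\mathsf{EL}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Mul}{\mathrm{Mul}}

\title{Satisfiability in Discrete Linear Ensemble Logic:\\
       A Short Proof of $\Sigma^1_1$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
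\maketitle

\begin{abstract}
Droste and Zhang proved that satisfiability in Ensemble Logic $\EL(\Nat)$ is
$\Sigma^1_1$-complete and that validity is $\Pi^1_1$-complete. Their lower bound
simulates nondeterministic two-counter machines and relies on the
$\Sigma^1_1$-hardness of recurrence for these machines. We give a short proof that
starts from the definition of $\Sigma^1_1$ in second-order arithmetic and uses no
machines. Under one axiom, a formula with three conjuncts defines the graph of
$x\mapsto x^2+2x$, and three instances of this formula define multiplication. The
proof needs only one atomic proposition. A brief additional argument shows that both
problems remain complete when the bounded modalities are removed from the logic.
\end{abstract}

\noindent\textbf{Keywords:} temporal logic, Ensemble Logic, analytical hierarchy,
monadic Presburger arithmetic

\section{Introduction}\label{sec:intro}

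Ensemble Logic was introduced by Zhang~\cite{zhang} to express metric constraints on
biomedical records. Its discrete version $\EL(\Nat)$ is interpreted over
$\omega$-words. A formula may jump ahead by $u$ positions, inspect a window of $t$
positions, and quantify over the variables in the additive terms $u$ and $t$:
\begin{equation}\label{eq:syntax}
\varphi,\psi\;::=\;p\mid\varphi_u\mid\neg\varphi\mid\varphi\wedge\psi\mid
\varphi\vee\psi\mid\Diamond_t\varphi\mid\Box_t\varphi\mid
\exists x\,\varphi\mid\forall x\,\varphi .
\end{equation}
The main theorem of Droste and Zhang~\cite[Corollary~9]{dz} determines the cost of this
freedom: satisfiability is $\Sigma^1_1$-complete and validity is $\Pi^1_1$-complete.

Our starting point is that a satisfiability question already has almost the form of a
$\Sigma^1_1$ statement of arithmetic. The choice of a word is an existential set
quantifier, and the syntax provides addition, connectives and number quantifiers. Only
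multiplication and equality are missing. Both can be read off a word made of blocks of
lengths $3,5,7,\ldots$, because the position of such a block is a quadratic function
of its length.

\paragraph*{Contributions}
After a comparison with earlier proofs (\S\ref{sec:back}) and the definitions
(\S\ref{sec:syntax}), we proceed as follows.
\begin{enumerate}
\item We include the standard argument for the upper bound, so that the proof uses no
result of~\cite{dz} (\S\ref{sec:upper}).
\item We prove $\Sigma^1_1$-hardness with a single proposition, using four one-line
formulas and one elementary lemma. This gives the theorem of Droste and Zhang for every
finite nonempty set of propositions (\S\ref{sec:hard}).
\item As a supplement, we obtain the same classification for formulas without $\Box_t$
and $\Diamond_t$ (\S\ref{sec:free}).
\end{enumerate}

\section{Background}\label{sec:back}

\subsection{Addition with a unary predicate}

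Putnam~\cite{putnam} showed that the theory of addition with one uninterpreted unary
predicate is undecidable. The classical idea is that squaring can be recovered from the
gaps between consecutive squares, and multiplication from the identity
$(x+y)^2=x^2+y^2+2xy$. Halpern~\cite{halpern} proved that the theory is
$\Pi^1_1$-complete by encoding recurring Turing machines. Horbach, Voigt and
Weidenbach~\cite{hvw} treated restricted quantifier prefixes using two-counter machines.
The work closest to ours in method is that of Speranski~\cite{speranski}, who reproved
Halpern's theorem by a direct reduction from second-order arithmetic.

We borrow both the use of a quadratic sequence and the plan of a direct reduction. The
results just cited, however, concern languages with equality, whereas $\EL(\Nat)$ has
no atom that compares two terms. The embedding in~\cite{dz} goes from $\EL(\Nat)$
\emph{into} arithmetic with unary predicates, so it does not import their lower bounds.
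What we add is a block pattern that is axiomatised, and yields the quadratic function,
without any comparison of terms. Equality is then the special case $u\cdot1=v$ of
multiplication.

\subsection{Comparison with earlier proofs for Ensemble Logic}

Zhang~\cite{zhang} proved undecidability by a reduction from the Post Correspondence
Problem. The $\Sigma^1_1$-hardness proof of Droste and Zhang~\cite[Theorem~8]{dz} has
two layers. The first is the $\Sigma^1_1$-hardness of recurrence for nondeterministic
machines, due to Harel, Pnueli and Stavi~\cite{hps} and stated for two counters by Alur
and Henzinger~\cite{ah}. The second is an encoding of runs, with clauses for the control
states, the zero tests, the instructions and the recurrence condition.

The proof below dispenses with the first layer and replaces the second by one fixed axiom
(Table~\ref{tab:compare}). From~\cite{dz} we keep the device of a universally quantified
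implication by which each block forces the next; see also~\cite[Example~2]{zhang}.

\begin{table}[ht]
\caption{The two proofs of $\Sigma^1_1$-hardness. Here $Q$ is the state set of the machine.}
\label{tab:compare}
\centering\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
 & \textbf{Droste and Zhang~\cite{dz}} & \textbf{Section~\ref{sec:hard}}\\
\midrule
Starting point & hardness of two-counter recurrence & definition of $\Sigma^1_1$\\
Propositions & $|Q|+3$ & one\\
Block formulas & one per state, six conjuncts & one, three conjuncts\\
Successor clauses & $4|Q|$, with cases for instructions & one, without cases\\
Recurrence clause & one & none\\
\bottomrule
\end{tabularx}
\end{table}

\section{Syntax and Semantics}\label{sec:syntax}

We use the logic of~\cite{dz}, with $\Nat=\{0,1,2,\ldots\}$ and a finite nonempty set
$\mathcal P$ of propositions.

\begin{definition}[Terms and formulas]
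An \emph{additive term} is a sum of variables and binary numerals; $2u$ abbreviates
$u+u$. Formulas are given by~\eqref{eq:syntax}, where $p\in\mathcal P$, the terms $u,t$
are additive, and each modal bound $t$ is positive under every assignment.
\end{definition}

\begin{definition}[Satisfaction]\label{def:sat}
Let $\alpha\colon\Nat\to2^{\mathcal P}$ be a word, $\eta$ an assignment of natural
numbers to the variables, and $i\in\Nat$. At position $i$,
\begin{itemize}
\item $p$ holds iff $p\in\alpha(i)$;
\item $\varphi_u$ holds iff $\varphi$ holds at $i+\eta(u)$;
\item $\Box_t\varphi$ (respectively $\Diamond_t\varphi$) holds iff $\varphi$ holds at
every (respectively some) $j$ with $i\le j<i+\eta(t)$.
\end{itemize}
The connectives are classical. Quantifiers range over $\Nat$ and do not move the
position. For closed $\varphi$, we write $\alpha\models\varphi$ if $\varphi$ holds at
position~$0$. It is \emph{satisfiable} if this is so for some $\alpha$, and
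\emph{valid} if it is so for all $\alpha$.
\end{definition}

We also recall the standard definition of the two complexity classes; see, for
example,~\cite[\S I.5]{simpson}.

\begin{definition}[$\Sigma^1_1$ and $\Pi^1_1$]\label{def:sigma}
A set $A\subseteq\Nat$ is $\Sigma^1_1$ if there is a first-order formula $\theta$ such
that, for all $n$,
\begin{equation}\label{eq:sigma}
n\in A\quad\Longleftrightarrow\quad
(\Nat,0,1,+,\cdot,X)\models\theta(n)\ \text{ for some }X\subseteq\Nat .
\end{equation}
It is $\Pi^1_1$ if its complement is $\Sigma^1_1$. Hardness refers to computable
many-one reductions.
\end{definition}

We may assume that every atom of $\theta$ has one of the forms
\begin{equation}\label{eq:atoms}
u\in X\qquad\text{or}\qquad u\cdot v=w,\qquad\text{with $u,v,w$ additive.}
\end{equation}
Indeed, rewrite an atom $\gamma(u\cdot v)$ with an innermost product $u\cdot v$ as
$\exists z\,(u\cdot v=z\wedge\gamma(z))$, with $z$ fresh, and continue with $\gamma(z)$.
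Then write each product-free equation $u=v$ as $u\cdot1=v$.

\section{The Analytical Upper Bound}\label{sec:upper}

The upper bound is the usual argument of guessing a truth predicate.

\begin{proposition}[Upper bound]\label{prop:upper}
The set of satisfiable closed $\EL(\Nat)$ formulas is $\Sigma^1_1$.
\end{proposition}

\begin{proof}
Let $T$ be a set of pairs $(\psi,i)$ with $\psi$ closed and $i\in\Nat$. Call $T$
\emph{coherent} if it obeys all non-atomic clauses of Definition~\ref{def:sat} when
``$\psi$ holds at $i$'' is read as $(\psi,i)\in T$ and quantified variables are
instantiated by numerals. For example, $(\exists x\,\psi,i)\in T$ iff
$(\psi[n/x],i)\in T$ for some~$n$.

The pairs that are true in a given word form a coherent set. Conversely, a coherent $T$
is the set of pairs true in the word $\alpha(i)=\{p\mid(p,i)\in T\}$, by induction on
the number of formula constructors in $\psi$. Thus $\varphi$ is satisfiable iff some
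coherent $T$ contains $(\varphi,0)$. Under a G\"odel numbering, parsing, substitution
and evaluation of closed terms are computable, hence first-order definable in
arithmetic. So ``$T$ is coherent and contains $(\varphi,0)$'' is a single first-order
condition on $T$ and the code of $\varphi$, as required by~\eqref{eq:sigma}.
\end{proof}

\section{\texorpdfstring{$\Sigma^1_1$}{Sigma11}-Hardness via a Quadratic Function}
\label{sec:hard}

The formulas below mention only one proposition $p$, so we may take
$\mathcal P=\{p\}$ and write words over $\{0,1\}$, with $1$ where $p$ holds. All
formulas are evaluated at position~$0$.

For $X\subseteq\Nat$, let $e_k=1$ if $k\in X$ and $e_k=0$ otherwise, and put
\[
\alpha_X:=\underbrace{1\,0\,e_0}_{\text{block }0}\;
\underbrace{1\,000\,e_1}_{\text{block }1}\;
\underbrace{1\,00000\,e_2}_{\text{block }2}\;\cdots\;
\underbrace{1\,0^{2k+1}\,e_k}_{\text{block }k}\;\cdots .
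\]
Block $k$ has length $2k+3$. It starts at position $g(k):=k^2+2k$, since $g(0)=0$ and
$g(k+1)=g(k)+2k+3$. Define
\begin{align*}
B(x,y)&:=p_y\wedge(\Box_{2x+1}\neg p)_{y+1}\wedge p_{y+2x+3},\\
\Phi&:=B(0,0)\wedge\forall x\,\forall y\,\bigl(B(x,y)\to B(x+1,\;y+2x+3)\bigr).
\end{align*}
The modal bound $2x+1$ is always positive. The formula $B(x,y)$ says that, from position
$y$, the word reads $1\,0^{2x+1}\,e\,1$ for some bit $e$.

\begin{lemma}[Blocks]\label{lem:blocks}\leavevmode
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.2em]
\item In every word $\alpha_X$, the formula $B(x,y)$ holds iff $y=g(x)$.
\item The models of $\Phi$ are exactly the words $\alpha_X$ with $X\subseteq\Nat$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Block $x$ and the first letter of the next block witness $B(x,g(x))$.
Conversely, suppose that $B(x,y)$ holds. Then position $y$ carries a $1$ followed by a
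$0$. Every $e_k$ is followed by a $1$, so $y$ is the start $g(k)$ of some block $k$.
The maximal run of zeros after $y$ therefore has length $2k+1$ or $2k+2$. By $B(x,y)$,
it has length $2x+1$ or $2x+2$. Hence $k=x$.

\textbf{(ii)} Each $\alpha_X$ satisfies $\Phi$, by (i) and the recurrence for $g$.
Conversely, in any model of $\Phi$, induction gives $B(k,g(k))$ for all $k$. So the
positions in $[g(k),g(k+1))$ read $1\,0^{2k+1}e_k$ for some bit $e_k$, and the model is
$\alpha_X$ for $X=\{k\mid e_k=1\}$.
\end{proof}

\begin{theorem}[$\Sigma^1_1$-hardness]\label{thm:hard}
Satisfiability of closed $\EL(\Nat)$ formulas with a single proposition is
$\Sigma^1_1$-hard.
\end{theorem}

\begin{proof}
For additive terms $u,v,w$ and fresh variables $a,b$, let
\begin{align*}
\Mem(u)&:=\exists a\,\bigl(B(u,a)\wedge p_{a+2u+2}\bigr),\\
\Mul(u,v,w)&:=\exists a\,\exists b\,
  \bigl(B(u,a)\wedge B(v,b)\wedge B(u+v,\;a+b+2w)\bigr).
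\end{align*}
Evaluate these in $\alpha_X$ using Lemma~\ref{lem:blocks}(i). The first tests the last
letter of block $u$, so it holds iff $u\in X$. The second holds iff
$g(u+v)=g(u)+g(v)+2w$. Since $g(u+v)=g(u)+g(v)+2uv$, it holds iff $u\cdot v=w$.

Now let $A$ be a $\Sigma^1_1$ set, defined as in~\eqref{eq:sigma} by a formula $\theta$
with atoms of the forms~\eqref{eq:atoms}. Replace these atoms by $\Mem(u)$ and
$\Mul(u,v,w)$, respectively, to obtain an $\EL(\Nat)$ formula $\theta^*$. Connectives and
quantifiers do not move the position, so $\alpha_X\models\theta^*(n)$ iff
$(\Nat,0,1,+,\cdot,X)\models\theta(n)$. With Lemma~\ref{lem:blocks}(ii), this gives
\[
n\in A
\;\Longleftrightarrow\;
\alpha_X\models\theta^*(n)\text{ for some }X
\;\Longleftrightarrow\;
\varphi_n:=\Phi\wedge\theta^*(n)\text{ is satisfiable}.
\]
The map $n\mapsto\varphi_n$ inserts a numeral into a fixed formula, so it is computable,
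even in polynomial time.
\end{proof}

\begin{corollary}[The classification of Droste and Zhang]\label{cor:main}
Over every finite nonempty set of propositions, satisfiability of closed $\EL(\Nat)$
formulas is $\Sigma^1_1$-complete and their validity is $\Pi^1_1$-complete.
\end{corollary}

\begin{proof}
The first claim is Proposition~\ref{prop:upper} together with Theorem~\ref{thm:hard}.
The second follows because negation reduces validity and unsatisfiability to each other.
\end{proof}

\section{The Modality-Free Fragment}\label{sec:free}

The proof of the main theorem is now complete. Its only use of a modality is the box in
$B$, and we show that this can be avoided. The tool is the familiar Leibniz
definition of equality as indiscernibility, applied here to suffixes.

\begin{theorem}[Classification without modalities]\label{thm:free}
Fix one proposition $p$. For closed formulas built from the formulas $p_u$, with $u$
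additive, using only Boolean connectives and quantifiers, satisfiability is
$\Sigma^1_1$-complete and validity is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
The fragment inherits the upper bounds and is closed under negation, so it suffices to
prove that satisfiability is $\Sigma^1_1$-hard. With fresh bound variables, put
\[
(u\approx v):=\forall z\,(p_{u+z}\leftrightarrow p_{v+z}),
\qquad
\Psi:=\forall x\,\forall y\,\neg(x\approx x+y+1).
\]
The formula $\Psi$ says that different positions start different suffixes, that is, the
word is not ultimately periodic. Every $\alpha_X$ satisfies $\Psi$, since it has
infinitely many ones and arbitrarily long runs of zeros. At position $0$ of a model of
$\Psi$, the formula $u\approx v$ holds iff $u=v$, and so $B(x,y)$ is equivalent to
\[
B'(x,y):=p_y\wedge
\forall i\,\forall j\,\bigl((i+j\approx2x)\to\neg p_{y+i+1}\bigr)\wedge p_{y+2x+3}.
\]
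Take $\varphi_n$ from the proof of Theorem~\ref{thm:hard}, and obtain $\varphi_n'$ by
replacing every instance of $B$ with the corresponding instance of $B'$. All these
instances are evaluated at position $0$, so $\Psi\wedge\varphi'_n$ and
$\Psi\wedge\varphi_n$ have the same models. These are exactly the models of $\varphi_n$,
because each model of $\varphi_n$ is some $\alpha_X$. Hence
$n\mapsto\Psi\wedge\varphi'_n$ reduces $A$ to satisfiability in the fragment.
\end{proof}

\section{Discussion: Scope of the Method}

The reduction inherits the quantifiers of the formula $\theta$, and we have made no
attempt to minimise their alternation. For lower bounds on particular short quantifier
prefixes, machine encodings such as those of~\cite{dz,hvw} remain the natural tool. The
results of~\cite{dz} on expressiveness, proof systems, the existential fragment and
finite model checking are separate statements and are not reproved here.

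\section{Conclusion}

One axiom of $\EL(\Nat)$ forces a word to carry the multiplication table of $\Nat$
together with an arbitrary set. Every $\Sigma^1_1$ definition then becomes a
satisfiability question by a replacement of atoms. This accounts for the classification
found by Droste and Zhang, and it shows that one proposition, additive displacement,
Boolean connectives and quantification already produce the full complexity of the logic.

\begin{thebibliography}{9}

\bibitem{ah}
R.~Alur and T.~A. Henzinger.
A really temporal logic.
\emph{Journal of the ACM}, 41(1):181--204, 1994.

\bibitem{dz}
M.~Droste and G.-Q. Zhang.
Discrete Linear Ensemble Logic: Decidability, expressiveness, and axiomatization.
arXiv:2608.11496, 2026.

\bibitem{halpern}
J.~Y. Halpern.
Presburger arithmetic with unary predicates is $\Pi^1_1$ complete.
\emph{Journal of Symbolic Logic}, 56(2):637--642, 1991.

\bibitem{hps}
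D.~Harel, A.~Pnueli, and J.~Stavi.
Propositional dynamic logic of nonregular programs.
\emph{Journal of Computer and System Sciences}, 26(2):222--243, 1983.

\bibitem{hvw}
M.~Horbach, M.~Voigt, and C.~Weidenbach.
The universal fragment of Presburger arithmetic with unary uninterpreted predicates is
undecidable.
arXiv:1703.01212, 2017.

\bibitem{putnam}
H.~Putnam.
Decidability and essential undecidability.
\emph{Journal of Symbolic Logic}, 22(1):39--54, 1957.

\bibitem{simpson}
S.~G. Simpson.
\emph{Subsystems of Second Order Arithmetic}.
Cambridge University Press, second edition, 2009.

\bibitem{speranski}
S.~O. Speranski.
A note on definability in fragments of arithmetic with free unary predicates.
\emph{Archive for Mathematical Logic}, 52:507--516, 2013.

\bibitem{zhang}
G.-Q. Zhang.
Temporal Ensemble Logic.
arXiv:2408.14443, 2024.

\end{thebibliography}

\end{document}
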